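\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\ee}{{\rm e}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\vp}{\varphi}
\newcommand{\cE}{\mathcal E}
\newcommand{\poly}{{\rm poly}}
\newcommand{\KL}{{\rm KL}}

\title{Near-optimal first-order methods for entropy-regularized problems\\ and a lower bound for tensor methods of every order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dual of an entropy-regularized problem with linear equality constraints is a log-partition function, and its gradient is the residual in the constraints. Dvurechensky, Ostroukhov, Gasnikov, Uribe and Ivanova showed that derivatives of order $p$ reduce the cost of making this gradient smaller than $\e$ from $\tilde O(\e^{-1})$ to $\tilde O(\e^{-2(p+1)/(3p+1)})$ oracle calls. We prove that the limit of these rates as $p\to\infty$ is attained with gradients alone. Our randomized method makes $\tilde O((\Delta/\e)^{2/3})$ calls to a black-box first-order oracle, where $\Delta\ge1$ bounds the initial objective residual. The bound does not depend on the number of primal variables, which may be infinite. It is dimension-free in the Euclidean norm, and it holds in the maximum norm up to logarithms of the dimension. For $\Delta\le\e^{-2}$ we prove a lower bound that matches it up to logarithms, for all randomized methods that use derivatives of any fixed order computed to inverse-polynomial accuracy. The upper bound extends to sums of log-partition functions. In particular, it gives a dimension-free first-order rate $\tilde O(1/k^3)$ for logistic regression, and complexity $\tilde O(\mu^{-1/3})$ for its $\mu$-regularized version.
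\end{abstract}

\section{Introduction}

Tensor methods minimize a convex function with Lipschitz $p$-th derivative at the near-optimal rate $\tilde O(k^{-(3p+1)/2})$ \cite{MS,NesImpl,Gas}. Dvurechensky, Ostroukhov, Gasnikov, Uribe and Ivanova \cite{DOGUI} carried this result over to the gradient norm. If the $p$-th derivative is $M_p$-Lipschitz and $f(x_0)-f^*\le\Delta$, their method finds a point with $\|\nabla f(x)\|_2\le\e$ in
\begin{equation}\label{eq:tensor}
\tilde O\big((M_p\Delta^p/\e^{p+1})^{2/(3p+1)}\big)
\end{equation}
oracle calls, which matches the lower bound of \cite{GN} up to logarithms. Their motivation was entropy-regularized optimal transport. Like any entropy-regularized problem with linear equality constraints over probability distributions, it has a dual of the form
\begin{equation}\label{eq:dual}
\min_{x\in\R^d}\Big\{\vp(x):=\ln\int \ee^{\la a,x\ra}\,d\nu(a)-\la b,x\ra\Big\},
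\end{equation}
and all derivatives of $\vp$ are Lipschitz when $\nu$ has bounded support.

The exponent of $1/\e$ in \eqref{eq:tensor} equals $1$, $6/7$, $4/5$ for $p=1,2,3$ and decreases to $2/3$. This suggests that higher derivatives are what makes \eqref{eq:dual} easier. The lower bound of \cite{GN}, however, is proved for functions that are not of the form \eqref{eq:dual}. In this paper we determine how much higher derivatives help on \eqref{eq:dual} itself. Up to logarithmic factors, \emph{they do not reduce the worst-case number of oracle calls}: a first-order method attains the exponent $2/3$, and no method of any fixed order working in polynomial precision does better. See Table~\ref{tab}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\hline
\textbf{Result}&\textbf{Oracle}&\textbf{Norm}&\textbf{Oracle calls}\\ \hline\hline
Regularized fast gradient method \cite{NesSmall}&order $1$&$\ell_2$&$\tilde O(\Delta^{1/2}/\e)$\\
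Tensor method \cite{DOGUI}&order $p$&$\ell_2$&$\tilde O((\Delta^p/\e^{p+1})^{2/(3p+1)})$\\
Ball acceleration \cite{Ball}, regularized&order $2$&$\ell_2$&$\tilde O((\Delta/\e)^{2/3})$\\ \hline
Theorem \ref{th:Delta}&order $1$&$\ell_2,\ell_\infty$&$\tilde O((\Delta/\e)^{2/3})$\\
Theorem \ref{th:lower}&any order&$\ell_2,\ell_\infty$&$\tilde\Omega((\Delta/\e)^{2/3})$\\ \hline
\end{tabular}
\caption{Complexity of making $\nabla\vp$ small when the support of $\nu$ has diameter $O(1)$ and $1\le\Delta\le\e^{-2}$. The last two rows hold for oracles of inverse-polynomial accuracy.}
\label{tab}
\end{table}

Our method applies to a class of functions that is closed under sums, so it also covers logistic regression and conditional random fields. For these problems it improves the rate $O(1/k^2)$ of the fast gradient method to $\tilde O(1/k^3)$ with the same oracle. Liu et al.\ \cite{Liu} obtained the corresponding complexity $\tilde O(\mu^{-1/3})$ for $\mu$-strongly convex quadratics whose Hessian has bounded trace, and showed that it is optimal. For non-quadratic functions with Lipschitz Hessian their rate is $\tilde O(k^{-7/3})$. The quasi-Newton method of \cite{JM} has the dimension-dependent rate $\tilde O(\sqrt d/k^{5/2})$.

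The closest earlier work is that of Karmarkar, O'Carroll and Sidford \cite{KOS1,KOS2}. They solve matrix games with $\tilde O(\e^{-2/3})$ matrix-vector products, improving on the $\tilde O(\e^{-1})$ of entropic smoothing \cite{NesSmooth}. Matching lower bounds in that model are given in \cite{KS,WF}. Their methods multiply the matrix by arbitrary vectors on both sides and keep a low-rank model of it. In \eqref{eq:dual} this matrix has one column for each point in the support of $\nu$, and the gradient oracle gives only its products with Gibbs distributions. When the support is exponentially large or continuous, as for spanning trees or chain-structured models, the gradient may be easy to compute while general products are unavailable.

We take two ideas from \cite{KOS1,KOS2}. One is to search for a proximal step that stays in a region where the local metric is stable. The other is to charge the cost of learning a model to the movement of the iterates along a dyadic hierarchy. Three further ingredients make this possible for a black-box objective.
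\begin{itemize}
\item If the Hessian of a log-partition function differs in many directions between two points, then the value at their midpoint is much smaller than the average of their values (Proposition~\ref{pr:class}).
\item One midpoint test per iteration therefore bounds the change of the Hessian on all dyadic scales (Theorem~\ref{th:core}).
\item A multiplicative model of the Hessian can be repaired from gradient differences, at a cost proportional to the number of directions that changed (Lemma~\ref{lem:update}).
\end{itemize}

The rest of the paper is arranged as follows. Section~\ref{sec:motiv} describes the primal problem and the function class. Section~\ref{sec:prelim} collects auxiliary facts. Section~\ref{sec:method} presents the method and its complexity in terms of the initial objective and variable residuals. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:concl} concludes.

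\medskip
\textbf{Notation:} We fix $q\in\{2,\infty\}$ and measure gradients in the norm $\|\cdot\|_*=\|\cdot\|_q$. Points are measured in the dual norm $\|\cdot\|$, which is $\|\cdot\|_2$ or $\|\cdot\|_1$. For a linear map $B$ from $\R^d$ to a Hilbert space, put
\[
[B]=\big\|(\|Be_1\|,\dots,\|Be_d\|)\big\|_q .
\]
For a diagonal matrix $W$, let $\la W\ra$ be its operator norm if $q=2$ and its Frobenius norm if $q=\infty$. Then
\begin{equation}\label{eq:holder}
\|Bu\|\le[B]\,\|u\|,\qquad \|BW\|_F\le[B]\,\la W\ra .
\end{equation}
We write $P\approx_\alpha S$ if $\ee^{-\alpha}S\preceq P\preceq \ee^{\alpha}S$. The Bregman divergence and the Jensen gap of a convex function $f$ are
\[
V_f(x,y)=f(x)-f(y)-\la\nabla f(y),x-y\ra,\qquad J_f(x,y)=f(x)+f(y)-2f\big(\tfrac{x+y}2\big).
\]
An oracle of order $p$ returns $f(x),\nabla f(x),\dots,\nabla^pf(x)$. It is \emph{$\zeta$-accurate} if each of these may be replaced by anything within $\zeta$ of it, in the norm induced by $\|\cdot\|$. Oracles are exact unless stated otherwise. The notation $\tilde O$ hides powers of logarithms of the parameters, accuracies and failure probability. It hides powers of $\ln d$ only when $q=\infty$.

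\section{A motivating example: entropy minimization with linear constraints}\label{sec:motiv}

Let $\nu$ be a finite positive measure on $\R^d$ with bounded support. Consider the following problem over probability measures $\pi$:
\begin{equation}\label{eq:primal}
{\rm OPT}=\inf_\pi\Big\{\KL(\pi):=\int\ln\frac{d\pi}{d\nu}\,d\pi\ :\ \int a\,d\pi(a)=b\Big\}.
\end{equation}
If $\nu$ gives weight $\ee^{-c_i/\gamma}$ to the $i$-th column of a matrix $A$ with distinct columns, then \eqref{eq:primal} is the problem of minimizing $\la c,\pi\ra+\gamma\sum_i\pi_i\ln\pi_i$ subject to $A\pi=b$, with the objective divided by $\gamma$. Entropy-regularized optimal transport is a special case.

The dual of \eqref{eq:primal} is \eqref{eq:dual}. Let $\pi_x$ be the Gibbs distribution, whose density $\varrho_x$ with respect to $\nu$ is proportional to $\ee^{\la a,x\ra}$. We have $\KL(\pi_x)=\la\nabla\vp(x),x\ra-\vp(x)$, and $-\vp(x)\le{\rm OPT}$ by weak duality. Thus
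\begin{equation}\label{eq:recover}
\int a\,d\pi_x-b=\nabla\vp(x),\qquad \KL(\pi_x)-{\rm OPT}\le\la\nabla\vp(x),x\ra .
\end{equation}
Also $\vp(0)-\inf\vp\le\vp(0)+{\rm OPT}$. For a feasible problem with $\nu$ uniform on $n$ points, this is at most $\ln n$.

We use three properties of $\vp$.

\begin{definition}
A convex function $f\in C^2(\R^d)$ belongs to $\cE_q(\tau,M)$ if there are linear maps $B(x)$ from $\R^d$ to a common Hilbert space such that $\nabla^2f(x)=B(x)^*B(x)$ and, for all $x,y$,
\begin{align}
[B(x)]^2&\le\tau,\tag{A1}\label{A1}\\
\nabla^2f(y)&\preceq \ee^{M\|x-y\|}\nabla^2f(x),\tag{A2}\label{A2}\\
[B(x)-B(y)]^2&\le M^2J_f(x,y).\tag{A3}\label{A3}
\end{align}
\end{definition}

Condition \eqref{A1} bounds the trace of the Hessian if $q=2$ and its diagonal if $q=\infty$. Condition \eqref{A2} is quasi-self-concordance \cite{Bach,Ball}. The maps $B(x)$ appear only in the analysis.

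\begin{proposition}\label{pr:class}
If the support of $\nu$ has diameter at most $D$ in $\|\cdot\|_q$, then $\vp\in\cE_q(D^2/2,D)$. If $f_i\in\cE_q(\tau_i,M)$ and $w_i\ge0$, then $\sum_iw_if_i\in\cE_q(\sum_iw_i\tau_i,M)$.
\end{proposition}

\begin{proof}
The form $\la\nabla^2\vp(x)u,u\ra$ is the variance $\min_t\int(\la a,u\ra-t)^2d\pi_x$. Since $\varrho_y\le \ee^{D\|x-y\|}\varrho_x$, we get \eqref{A2}. Define $B(x):\R^d\to L^2(\nu\otimes\nu)$ by
\[
(B(x)u)(a,a')=\sqrt{\varrho_x(a)\varrho_x(a')/2}\;\la a-a',u\ra .
\]
Then $\|B(x)u\|^2$ is the same variance. The quantity $[B]^2$ is the $\ell_{q/2}$-norm of the vector $(\|Be_i\|^2)_i$. The triangle inequality for this norm gives $[B(x)]^2\le D^2/2$ and
\begin{align*}
[B(x)-B(y)]^2&\le\frac{D^2}2\iint\Big(\sqrt{\varrho_x(a)\varrho_x(a')}-\sqrt{\varrho_y(a)\varrho_y(a')}\Big)^2d\nu\,d\nu\\
&=D^2\Big(1-\Big(\int\sqrt{\varrho_x\varrho_y}\,d\nu\Big)^2\Big).
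\end{align*}
Substituting the densities gives the classical identity $\int\sqrt{\varrho_x\varrho_y}\,d\nu=\ee^{-J_\vp(x,y)/2}$ (see \cite{NB}). Now \eqref{A3} follows from $1-\ee^{-J}\le J$. For a sum, take the direct sum of the maps $\sqrt{w_i}B_i(x)$ and use the same triangle inequality.
\end{proof}

For example, $\ln(1+\ee^{-\la a,x\ra})$ is the log-partition function of the two points $0$ and $-a$. Hence the logistic regression objective
\begin{equation}\label{eq:logistic}
f(x)=\frac1n\sum_{i=1}^n\ln\big(1+\ee^{-\la a_i,x\ra}\big),\qquad\|a_i\|_q\le1,
\end{equation}
belongs to $\cE_q(1/2,1)$.

\section{Preliminaries}\label{sec:prelim}

We begin with elementary properties of the Jensen gap.

\begin{lemma}\label{lem:J}
Let $f$ be convex and differentiable, and let $m=(x+y)/2$. Then $J_f(x,m)\le J_f(x,y)\le V_f(x,y)$. If $f\in\cE_q(\tau,M)$, then
\begin{equation}\label{eq:coco}
\|\nabla f(x)-\nabla f(y)\|_*^2\le\min\{2\tau V_f(x,y),\,4\tau J_f(x,y)\}.
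\end{equation}
\end{lemma}

\begin{proof}
The first inequality is equivalent to $3f(m)\le f(y)+2f(\frac{x+m}2)$, and the second to $f(m)\ge f(y)+\la\nabla f(y),m-y\ra$. Both follow from convexity. By \eqref{A1} and \eqref{eq:holder}, $\nabla f$ is $\tau$-Lipschitz, which gives the standard first bound in \eqref{eq:coco}. The second bound follows from the first and the identity $J_f(x,y)=V_f(x,m)+V_f(y,m)$.
\end{proof}

As in \cite{NesSmall,DOGUI}, we make the gradient small by regularization. The regularizer is the conjugate $h=\omega^*$ of
\[
\omega(s)=\tfrac12\|s\|_2^2\quad(q=2),\qquad\qquad\omega(s)=\frac1d\sum_{i=1}^d(\cosh s_i-1)\quad(q=\infty).
\]
In the second case $h$ is the hyperbolic entropy of \cite{GHS}, and $\nabla^2h(u)$ is diagonal with entries $(u_i^2+d^{-2})^{-1/2}$. In both cases $h$ and $\omega$ are smooth, separable and nonnegative, and they vanish at $0$. The function $h$ grows superlinearly, and $\nabla^2h(u)\succeq I/5$ for $\|u\|\le4$. Put $C(s)=\nabla^2\omega(s)^{1/2}$. This is a diagonal matrix, and
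\begin{equation}\label{eq:Cstable}
C(s)^2\approx_{\|s-s'\|_\infty}C(s')^2 .
\end{equation}

\begin{lemma}\label{lem:omega}
If $\omega(s)\le2$ and $\omega(s')\le2$, then $\|\nabla\omega(s)\|\le3$, $\la C(s)\ra^2\le3$, and
\[
\la C(s)-C(s')\ra^2\le J_\omega(s,s'),\qquad\|\nabla\omega(s)-\nabla\omega(s')\|^2\le12J_\omega(s,s').
\]
\end{lemma}

\begin{proof}
For $q=2$ we have $C\equiv I$ and $J_\omega(s,s')=\|s-s'\|_2^2/4$, so the claims are immediate. For $q=\infty$, let $\psi(s)\in\R^{2d}$ have entries $\psi_{i,\pm}=\ee^{\pm s_i/2}/\sqrt{2d}$. Then
\[
\|\psi(s)\|_2^2=1+\omega(s)\le3,\qquad\|\psi(s)-\psi(s')\|_2^2=J_\omega(s,s').
\]
Moreover, $C_{ii}^2=\psi_{i,+}^2+\psi_{i,-}^2$ and $\partial_i\omega=\psi_{i,+}^2-\psi_{i,-}^2$. This gives the first two bounds. The third is the triangle inequality in $\R^2$. The fourth follows from $\|\nabla\omega(s)-\nabla\omega(s')\|_1\le\|\psi(s)-\psi(s')\|_2\|\psi(s)+\psi(s')\|_2$.
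\end{proof}

The next lemma converts a Frobenius distance into a number of directions.

\begin{lemma}\label{lem:rank}
Let $N,N'$ be linear maps from $\R^d$ to a Hilbert space, and let $\eta>0$. The quadratic forms $I+N^*N$ and $I+N'^*N'$ are within a factor $\ee^{2\eta}$ of each other on a subspace of codimension at most $\|N-N'\|_F^2/\eta^2$.
\end{lemma}

\begin{proof}
Take the span of the right singular vectors of $N-N'$ with singular values at most $\eta$. For $u$ in this span, the numbers $(\|u\|_2^2+\|Nu\|^2)^{1/2}$ and $(\|u\|_2^2+\|N'u\|^2)^{1/2}$ differ by at most $\eta\|u\|_2$, and both are at least $\|u\|_2$.
\end{proof}

Finally, \eqref{A1} and \eqref{A2} imply that, for $t>0$,
\begin{equation}\label{eq:fd}
\big\|t^{-1}(\nabla f(z+tu)-\nabla f(z))-\nabla^2f(z)u\big\|_*\le\tau\big(\ee^{Mt\|u\|}-1\big)\|u\| .
\end{equation}
Thus two oracle calls give a Hessian-vector product to any prescribed accuracy.

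\section{Near-optimal first-order methods for gradient norm minimization}\label{sec:method}

In Subsections \ref{sec:step}--\ref{sec:core} we solve a normalized problem to high accuracy. We assume that
\begin{equation}\label{eq:normal}
f\in\cE_q(\tau,M),\qquad f(0)-\inf f\le1,
\end{equation}
and minimize $F=f+h$ to accuracy $\delta\le1/2$ with failure probability $\rho\le1/2$. The main results then follow by rescaling. Define
\[
\kappa=8+\tau+M^2,\qquad\theta=\kappa^{-1/3},\qquad
\Gamma=\begin{cases}\kappa/(\delta\rho),&q=2,\\ d\kappa/(\delta\rho),&q=\infty,\end{cases}\qquad\Lambda=\ln\Gamma .
\]
We write $\poly$ for a quantity bounded by $\Gamma^{O(1)}$. The tolerance $\xi$ is a sufficiently large negative power of $\Gamma$. Its exponent is an absolute constant, chosen after the exponents hidden in $\poly$.

A \emph{state} is a triple $Z=(z,s,c)$ such that $f(x)\ge c-\la s,x\ra$ for all $x$. Its \emph{gap} is
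\[
G(Z)=f(z)+h(z)+\omega(s)-c .
\]
States form a convex set, and $G$ is a convex function that can be evaluated with one oracle call. Since $c-\omega(s)=\min_x\{c-\la s,x\ra+h(x)\}$ and $c\le f(0)\le f(z)+1$, we have
\begin{equation}\label{eq:gap}
0\le F(z)-\min F\le G(Z),\qquad\omega(s)\le1+G(Z).
\end{equation}
A state is \emph{admissible} if $G(Z)\le1$ and $\|z\|\le4$. For admissible states $Z,Z'$ put
\[
J(Z,Z')=J_f(z,z')+J_\omega(s,s'),\qquad N(Z)=\theta B(z)C(s),
\]
\[
S(Z)=I+N(Z)^*N(Z)=I+\theta^2C(s)\nabla^2f(z)C(s).
\]
The method maintains a model $P$ of $S(Z)$. By \eqref{eq:holder}, \eqref{A1}, \eqref{A3}, Lemma~\ref{lem:omega} and the identity $\theta^2\kappa=1/\theta$, we have $\|N(Z)\|_F^2\le3/\theta$ and
\begin{equation}\label{eq:N}
\|N(Z)-N(Z')\|_F\le\theta\Big(M\sqrt{3J_f(z,z')}+\sqrt{\tau J_\omega(s,s')}\Big)\le\sqrt{3J(Z,Z')/\theta}.
\end{equation}

\subsection{An implicit primal-dual step}\label{sec:step}

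Fix an admissible state $Z=(z,s,c)$. For $t\in[0,\theta]$ and $u\in\R^d$, let $y=(1-t)z+tu$ and define
\begin{gather*}
\Psi_t(u)=f(y)+h(u)-(1-t)\la s,u\ra,\\
Z(t,u)=\Big(y,\ (1-t)s-t\nabla f(y),\ (1-t)c+t\big(f(y)-\la\nabla f(y),y\ra\big)\Big).
\end{gather*}
The triple $Z(t,u)$ is a state, because its minorant is a convex combination of the old minorant and a tangent plane. Let $v_t$ be the unique minimizer of $\Psi_t$, and write $Z^t=(y_t,s_t,c_t)=Z(t,v_t)$. The optimality condition reads $s_t=\nabla h(v_t)$, that is, $v_t=\nabla\omega(s_t)$. This is a form of the accelerated proximal step \cite{Guler,MS}.

\begin{lemma}\label{lem:gap}
We have $G(Z^t)\le(1-t)\big(G(Z)-J_f(z,y_t)-J_\omega(s,s_t)\big)$. In particular, $\|v_t\|\le3$ and $Z^t$ is admissible.
\end{lemma}

\begin{proof}
The identities $(1-t)(z-y_t)=t(y_t-v_t)$ and $(1-t)(s-s_t)=t(s_t+\nabla f(y_t))$ give
\begin{align*}
f(y_t)-c_t&=(1-t)\big(f(z)-c-V_f(z,y_t)\big)+t\la\nabla f(y_t),v_t\ra,\\
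(1-t)\omega(s_t)+t\la s_t,v_t\ra&=(1-t)\big(\omega(s)-V_\omega(s,s_t)\big)-t\la\nabla f(y_t),v_t\ra .
\end{align*}
By convexity of $h$ and the equality $h(v_t)=\la s_t,v_t\ra-\omega(s_t)$,
\[
h(y_t)+\omega(s_t)\le(1-t)h(z)+(1-t)\omega(s_t)+t\la s_t,v_t\ra .
\]
Adding the three relations and using Lemma~\ref{lem:J} proves the inequality. Hence $G(Z^t)\le1$, and \eqref{eq:gap} with Lemma~\ref{lem:omega} gives $\|v_t\|\le3$.
\end{proof}

To compute $v_t$, we predict $s_t$ by $\hat s=(1-t)s-t\nabla f(z)$. Given a model $P$, put $C=C(s)$, $\hat C=C(\hat s)$, and
\begin{gather*}
T=\min\{\hat CC^{-1},2I\}\ \text{ (entrywise)},\qquad Q=\hat C^{-1}\big(I+(t/\theta)^2\,TPT\big)\hat C^{-1},\\
X=\big\{u:\ \|u-\nabla\omega(s)\|\le\sqrt\theta,\ \ \|\nabla h(u)-\hat s\|_\infty\le1\big\}.
\end{gather*}
The set $X$ is the intersection of a ball and a box, and it lies in $\{\|u\|\le4\}$. A \emph{trial} of $t$ starts at any point of $X$ and makes $O(\Lambda)$ steps
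\begin{equation}\label{eq:pg}
u\leftarrow\arg\min_{u'\in X}\Big\{\la\nabla\Psi_t(u),u'\ra+\tfrac{\ee^5}2\la Q(u'-u),u'-u\ra\Big\}.
\end{equation}
The trial is \emph{accepted} if $X\ne\emptyset$ and the last point satisfies $\|\nabla\Psi_t(u)\|_2\le\xi$. Otherwise it is \emph{rejected}.

\begin{lemma}\label{lem:trial}
If $P\approx_1S(Z)$ and $J(Z,Z^t)\le\theta/48$, then the trial of $t$ is accepted.
\end{lemma}

\begin{proof}
Write $J=J(Z,Z^t)$. By Lemma~\ref{lem:omega} and \eqref{eq:coco},
\[
\|v_t-\nabla\omega(s)\|\le\sqrt{12J}\le\sqrt\theta/2,\qquad\|s_t-\hat s\|_\infty\le\theta\sqrt{4\tau J}\le\sqrt{4J/\theta}\le1/2 .
\]
Thus $v_t\in X$. For $u\in X$ we have $Mt\|u-v_t\|\le2M\theta^{3/2}\le2$. Hence, by \eqref{A2} and \eqref{eq:Cstable},
\[
\nabla^2\Psi_t(u)\approx_2\hat C^{-2}+t^2\nabla^2f(y_t)=\hat C^{-1}\big(I+(t/\theta)^2\hat N^*\hat N\big)\hat C^{-1},\qquad\hat N:=\theta B(y_t)\hat C .
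\]
Next, we compare $\hat N$ with $N(Z)T$:
\[
N(Z)T-\hat N=\theta\big(B(z)-B(y_t)\big)CT-\theta B(y_t)(\hat C-CT).
\]
Entrywise, $0\le CT\le2C$. Since $\hat C\le2C(s_t)$ by \eqref{eq:Cstable}, also $0\le\hat C-CT=(\hat C-2C)_+\le2|C(s_t)-C|$. The computation in \eqref{eq:N} therefore gives
\[
\|N(Z)T-\hat N\|_F\le2\sqrt{3J/\theta}\le1/2 .
\]
Together with $T\preceq2I$, this shows that the two forms
\[
\|w\|_2^2+(t/\theta)^2\big(\|Tw\|_2^2+\|N(Z)Tw\|^2\big)\qquad\text{and}\qquad\|w\|_2^2+(t/\theta)^2\|\hat Nw\|^2
\]
are within a factor $11/2<\ee^2$ of each other. The first is the form of $I+(t/\theta)^2TS(Z)T$. Since $P\approx_1S(Z)$, we conclude that $\nabla^2\Psi_t(u)\approx_5Q$ on $X$.

Each step \eqref{eq:pg} therefore multiplies the $Q$-distance to $v_t$ by at most $1-\ee^{-10}$. The spectrum of $Q$ lies in $[1/\poly,\poly]$, so $O(\Lambda)$ steps give $\|\nabla\Psi_t(u)\|_2\le\xi$.
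\end{proof}

A rejected trial thus certifies that the Jensen gap is large. By Lemma~\ref{lem:gap}, a large Jensen gap gives as much progress as a full step, up to a constant.

\begin{algorithm}[h]
\caption{${\rm Step}(Z,P)$}\label{alg:step}
\begin{algorithmic}[1]
\STATE If the trial of $\theta$ is accepted with last point $u$, return $Z(\theta,u)$.
\STATE Set $t_+=\theta$ and $t_-=0$. Regard $t_-$ as accepted with $u=\nabla\omega(s)$.
\STATE Bisect, keeping $t_-$ accepted and $t_+$ rejected, until $t_+-t_-\le\xi$.
\RETURN $Z(t_-,u)$, where $u$ is the point accepted for $t_-$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:step}
Let $Z$ be admissible, $G(Z)\ge\delta$, and $P\approx_1S(Z)$. Algorithm~\ref{alg:step} makes $O(\Lambda^2)$ oracle calls and returns an admissible state $Z^+$ with $G(Z^+)\le(1-\theta/50)G(Z)$.
\end{lemma}

\begin{proof}
There are $O(\Lambda)$ trials with $O(\Lambda)$ calls each. If the algorithm returns in line 1, put $t_-=t_+=\theta$. Otherwise $J(Z,Z^{t_+})>\theta/48\ge\theta G(Z)/48$ by Lemma~\ref{lem:trial}. In both cases Lemma~\ref{lem:gap} gives
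\[
G(Z^{t_+})\le(1-\theta/48)G(Z).
\]

It remains to compare $Z^+=Z(t_-,u)$ with $Z^{t_+}$. By \eqref{eq:normal}, $\|\nabla f\|_*\le\sqrt{2\tau}+5\tau$ on the ball of radius $5$. Admissible states satisfy $\omega(s)\le2$ and $f(0)-2\le c\le f(0)$. Consequently, $\nabla\Psi_t(u)$ and $Z(t,u)$ are $\poly$-Lipschitz in $(t,u)$ for $\|u\|\le4$, and $G$ is $\poly$-Lipschitz within distance $1$ of the admissible states.

In particular, $\|\nabla\Psi_{t_+}(u)\|_2\le\poly\cdot\xi$. The function $\Psi_{t_+}$ is $\frac15$-strongly convex on $\{\|u\|\le4\}$, so $\|u-v_{t_+}\|_2\le\poly\cdot\xi$. Therefore $G(Z^+)\le G(Z^{t_+})+\poly\cdot\xi$, and the claimed decrease follows from $G(Z)\ge\delta$. The point of $Z^+$ is a convex combination of $z$ and $u$, so its norm is at most $4$.
\end{proof}

\subsection{Updating the Hessian model}

Fix $\eta$ with $1/\eta=O(\Lambda)$. Algorithm~\ref{alg:update} finds a direction in which the model is wrong by the power method. It then corrects the model by a space dilation in the sense of Shor \cite{Shor}. Products with $S(Z)$ are computed from \eqref{eq:fd}, and $m=O(\Lambda/\eta)$. If a vector to be normalized is zero, any unit vector is used.

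\begin{algorithm}[h]
\caption{${\rm Update}(Z,P,\alpha)$}\label{alg:update}
\begin{algorithmic}[1]
\STATE Let $A=P^{-1/2}S(Z)P^{-1/2}$. Draw independent standard Gaussian vectors $g,g'$.
\STATE Let $w$ be the Euclidean unit vector in the direction $A^m(A-I)g$.
\STATE If $\la Aw,w\ra\ge \ee^{\alpha+3\eta}$, set $P\leftarrow P+(\ee^{\eta}-1)P^{1/2}ww^\top P^{1/2}$ and go to line 1.
\STATE Let $w$ be the Euclidean unit vector in the direction $(4I-A)^m(A-I)g'$.
\STATE If $\la Aw,w\ra\le \ee^{-\alpha-3\eta}$, set $P\leftarrow P+(\ee^{-\eta}-1)P^{1/2}ww^\top P^{1/2}$ and go to line 1.
\RETURN $P$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:update}
Let $Z$ be admissible and $0\le\alpha\le1-4\eta$. Let $P\succ0$ satisfy $P^{-1}\preceq\poly\cdot I$ and $\|P-I\|_F\le\poly$. Suppose that the forms $P$ and $S(Z)$ are within a factor $\ee^\alpha$ on a subspace of codimension $r\le\poly$. Then, except with any prescribed probability $1/\poly$, Algorithm~\ref{alg:update} makes $O((1+r)\Lambda^2/\eta^2)$ oracle calls and returns a matrix $P'$ with
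\[
P'\approx_{\alpha+4\eta}S(Z),\qquad\|P'-P\|_F\le\poly.
\]
The last bound does not depend on $\|P-I\|_F$, provided the spectrum of $P$ lies in a fixed interval $[1/\poly,\poly]$.
\end{lemma}

\begin{proof}
We show by induction over the passes that the spectrum of $A$ stays in $[1/\poly,\poly]$ and that $\|A-I\|_F\le\poly$. Both hold initially, since $S(Z)\succeq I$ and $\|S(Z)-I\|_F\le3/\theta$. Let $\sigma_{\min},\sigma_{\max}$ be the extreme eigenvalues of the current $A$.

\emph{The power method.} Consider line 2 when $\sigma_{\max}\ge \ee^{2\eta}$, with $W=A$. Consider also line 4 when $\sigma_{\min}\le \ee^{-2\eta}$ and $\sigma_{\max}\le \ee$, with $W=4I-A$. In both cases $W\succeq0$, its largest eigenvalue $\lambda$ is at least $1$, and a corresponding unit eigenvector $u_1$ satisfies $\|(A-I)u_1\|_2\ge\eta$.

The starting vector $w_0$ has expected squared norm $\|A-I\|_F^2$. Thus, except with probability $1/\poly$, we have $\|w_0\|_2\le\poly$ and $|\la w_0,u_1\ra|\ge1/\poly$. After $m=O(\Lambda/\eta)$ multiplications, $w$ is within $\xi$ of a unit vector $\bar w$ spanned by eigenvectors of $W$ with eigenvalues at least $(1-\eta/32)\lambda$. The corresponding eigenvalues of $A$ are at least $\ee^{-\eta/2}\sigma_{\max}$ in line 2, and at most $\sigma_{\min}+\eta/8$ in line 4.

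Inexact products do not change this conclusion. If each product $Wu$ has error at most $\xi'\|u\|_2$ with $m\xi'\le1$, then $W^mw_0$ has error at most $2m\xi'\lambda^m\|w_0\|_2$, while its norm is at least $\lambda^m/\poly$. So it suffices to take $\xi'=\xi^2$, and to compute $w_0$ and $\la Aw,w\ra$ to within $\xi^2$.

\emph{The tests.} It follows that the test in line 3 succeeds if $\sigma_{\max}>\ee^{\alpha+4\eta}$. Hence $\sigma_{\max}\le \ee$ whenever line 4 is reached, and the test in line 5 succeeds if $\sigma_{\min}<\ee^{-\alpha-4\eta}$. The returned matrix therefore has the claimed accuracy.

Conversely, if the test in line 3 succeeds, then $\sigma_{\max}\ge \ee^{\alpha+2\eta}$, so $\bar w$ lies in the spectral subspace of $A$ for $[\ee^{\alpha+\eta},\infty)$. If the test in line 5 succeeds, then $\sigma_{\min}\le \ee^{-\alpha-2\eta}$, so $\bar w$ lies in the spectral subspace for $(0,\ee^{-\alpha-\eta}]$.

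\emph{The number of corrections.} Consider the potential $\Phi=\sum_i(|\ln\sigma_i(A)|-\alpha)_+$. By the Courant--Fischer theorem, at most $2r$ terms are initially nonzero, so $\Phi=O(r\Lambda)$. After a correction, the new eigenvalues are those of $A^{1/2}YA^{1/2}$, where $Y=I+(\ee^{\mp\eta}-1)ww^\top$.

First replace $w$ by $\bar w$, and call the resulting matrix $\bar Y$. The spectral subspace containing $\bar w$ is then invariant, and the eigenvalues outside it do not change. The eigenvalues inside it move toward $1$ by a factor of at most $\ee^\eta$ each, and their product changes by exactly $\ee^{\mp\eta}$. None of them enters $(\ee^{-\alpha},\ee^\alpha)$. Thus $\Phi$ decreases by exactly $\eta$, and $\max_i|\ln\sigma_i|$ does not increase.

Now let $\Pi$ be the orthogonal projector onto the span of $w$ and $\bar w$. The matrix $\bar Y+\xi\Pi$ dominates both $Y$ and $\bar Y$, and the three determinants agree up to a factor $1+O(\xi)$. By monotonicity of eigenvalues, the ordered logarithmic spectra of $A^{1/2}YA^{1/2}$ and $A^{1/2}\bar YA^{1/2}$ are within $O(\xi)$ in the $\ell_1$-norm.

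So every correction decreases $\Phi$ by at least $\eta/2$. There are $O(r\Lambda/\eta)$ corrections, and each pass costs $O(m)$ calls. The quantity $\max_i|\ln\sigma_i|$ grows by at most $1$ in total. Hence the spectrum of $P$ stays in $[1/\poly,\poly]$, and all the rank-one corrections together have Frobenius norm at most $\poly$. This keeps $\|A-I\|_F\le\poly$ and completes the induction. A union bound over the passes finishes the proof.
\end{proof}

\subsection{The method}\label{sec:core}

Every update loses a little accuracy, so we cannot always update the most recent model. For $k\ge1$, let $k^-$ be obtained from $k$ by clearing its lowest nonzero binary digit, and let $|k|$ be the number of nonzero binary digits of $k$. We build the model of iteration $k$ from that of iteration $k^-$. Line 4 of Algorithm~\ref{alg:main} ensures that this is cheap on average. Put
\[
K=\lceil50\theta^{-1}\ln(1/\delta)\rceil,\qquad\ell=\lfloor\log_2K\rfloor+1,\qquad\eta=\frac1{6(\ell+1)},\qquad\alpha_k=6\eta(1+|k|).
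\]

\begin{algorithm}[h]
\caption{Accelerated quasi-Newton method with midpoint tests}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $Z_0=(0,0,f(0)-1)$ and $P_0={\rm Update}(Z_0,I,2\eta)$.
\FOR{$k=1,\dots,K$}
\STATE $Z^+={\rm Step}(Z_{k-1},P_{k-1})$.
\STATE Let $Z_k=(z_k,s_k,c_k)$ be whichever of $Z^+$ and $\frac12(Z^++Z_{k^-})$ has the smaller gap.
\STATE If $G(Z_k)\le\delta$, return $z_k$.
\STATE $P_k={\rm Update}(Z_k,P_{k^-},\alpha_k-4\eta)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:core}
Assume \eqref{eq:normal}. With probability at least $1-\rho$, Algorithm~\ref{alg:main} makes $O(\kappa^{1/3}\Lambda^7)$ first-order oracle calls and returns a point $z$ with $\|z\|\le4$ and $F(z)-\min F\le\delta$.
\end{theorem}

\begin{proof}
We give each call of Algorithm~\ref{alg:update} failure probability $\rho/(K+1)$ and assume that none fails. We show by induction that $Z_k$ is admissible and $P_k\approx_{\alpha_k}S(Z_k)$. Note that $\alpha_k\le1$.

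For $k=0$ we have $G(Z_0)=1$. By Lemma~\ref{lem:rank} with $N'=0$, Lemma~\ref{lem:update} applies with codimension $r_0\le3/(\theta\eta^2)$. For $k\ge1$, Lemma~\ref{lem:step} and convexity show that $Z_k$ is admissible and
\begin{equation}\label{eq:decay}
G(Z_k)\le G(Z^+)\le(1-\theta/50)\,G(Z_{k-1}).
\end{equation}
We have $\alpha_k-4\eta=\alpha_{k^-}+2\eta$. By Lemma~\ref{lem:rank} and \eqref{eq:N}, Lemma~\ref{lem:update} applies in line 6 with codimension
\begin{equation}\label{eq:rk}
r_k\le\frac{3J(Z_{k^-},Z_k)}{\theta\eta^2}.
\end{equation}
Its other assumptions hold because $P_{k^-}\approx_1S(Z_{k^-})$ and $P_{k^-}$ is obtained from $I$ by at most $\ell+1$ updates. This completes the induction. By \eqref{eq:decay}, the method returns within $K$ iterations, and \eqref{eq:gap} gives the accuracy.

It remains to bound $\sum_kr_k$. Since $h$ is convex, $J\le J_G$. By Lemma~\ref{lem:J},
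\begin{align*}
J(Z_{k^-},Z_k)\le J_G(Z_{k^-},Z^+)&=G(Z_{k^-})+G(Z^+)-2G\big(\tfrac12(Z^++Z_{k^-})\big)\\
&\le2\big(G(Z_{k^-})-G(Z_k)\big).
\end{align*}
The last inequality uses line 4 and the bound $G(Z^+)\le G(Z_{k^-})$, which follows from \eqref{eq:decay}. The intervals $(k^-,k]$ have at most $\ell$ different lengths, and intervals of the same length are disjoint. The gaps decrease and lie in $[0,1]$, so
\begin{equation}\label{eq:sumJ}
\sum_kJ(Z_{k^-},Z_k)\le2\ell .
\end{equation}
With \eqref{eq:rk}, this gives $\sum_kr_k=O(\Lambda^3/\theta)$. The total number of calls is
\[
O\Big(K\Lambda^2+\Big(K+\sum_kr_k\Big)\Lambda^2/\eta^2\Big)=O(\Lambda^7/\theta).\qedhere
\]
\end{proof}

\begin{proposition}\label{pr:noise}
Theorem~\ref{th:core} remains true, with $2\delta$ in place of $\delta$, for a $\zeta$-accurate oracle with $\zeta\le(d\Gamma)^{-c}$, where $c$ is a sufficiently large absolute constant.
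\end{proposition}

\begin{proof}
Define the states through the exact value $f(0)$ and the exact tangent planes at the points chosen by the method. They are then genuine states. The method knows $z$ exactly. It knows $(s,c)$ to within $\poly\cdot\zeta$, because errors do not accumulate under convex combinations. The oracle is used in three ways.

In a trial, $X$, $Q$ and $\nabla\Psi_t$ are perturbed by $\poly\cdot\zeta$. In Lemma~\ref{lem:trial}, $v_t$ satisfies both constraints of $X$ with a margin of a factor $2$, and the relation $\nabla^2\Psi_t\approx_5Q$ has a constant margin. So the iteration \eqref{eq:pg} still contracts, up to an additive error $\poly\cdot\zeta\ll\xi$.

In Algorithm~\ref{alg:update}, finite differences along a step of length $\sqrt\zeta$ give each product with error at most $\poly\cdot\sqrt\zeta\,\|u\|_2$. The Gaussian vectors have norm at most $\poly\cdot\sqrt d$, except with probability $1/\poly$. So the accuracy required in Lemma~\ref{lem:update} is achieved.

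In lines 4 and 5 of Algorithm~\ref{alg:main}, gaps are compared with error $\poly\cdot\zeta$. This is absorbed by the difference between $\theta/48$ and $\theta/50$ in Lemma~\ref{lem:step}, and it adds at most $1$ to \eqref{eq:sumJ}.
\end{proof}

\subsection{Complexity with respect to the initial objective residual}

It follows directly from the definition that, for $f\in\cE_q(\tau,M)$ and $R,\Delta>0$,
\begin{equation}\label{eq:scale}
\tilde f(u)=f(x_0+Ru)/\Delta\quad\text{belongs to}\quad\cE_q(\tau R^2/\Delta,\,MR).
\end{equation}

\begin{theorem}\label{th:Delta}
Let $q\in\{2,\infty\}$, $f\in\cE_q(\tau,M)$, and $f(x_0)-\inf f\le\Delta$. For any $\e,\e_f>0$, a point $x$ with
\[
\|\nabla f(x)\|_q\le\e,\qquad\la\nabla f(x),x-x_0\ra\le\e_f
\]
can be found with probability at least $1-\rho$ using
\[
\tilde O\bigg(1+\Big(\frac{\tau\Delta}{\e^2}\Big)^{1/3}+\Big(\frac{M\Delta}{\e}\Big)^{2/3}\bigg)
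\]
first-order oracle calls. The dependence on $\e_f$ is polylogarithmic.
\end{theorem}

\begin{proof}
Let $\beta=\sqrt2$ if $q=2$, and $\beta=\ln(2d+2)$ if $q=\infty$. Then $\omega(s)\le1$ implies $\|s\|_q\le\beta$. Put $R=2\beta\Delta/\e$ and $\tilde\tau=\tau R^2/\Delta$. Apply Algorithm~\ref{alg:main} to the function $\tilde f$ in \eqref{eq:scale}, and return $x=x_0+Rz$. Here $\kappa=8+4\beta^2(\tau\Delta+M^2\Delta^2)/\e^2$, which gives the stated number of calls.

Let $u^*$ minimize $\tilde f+h$, and put $s^*=-\nabla\tilde f(u^*)=\nabla h(u^*)$. The point $u^*$ with its tangent plane is a state with gap $0$. By \eqref{eq:gap}, $\omega(s^*)\le1$, so $\|s^*\|_q\le\beta$. The guarantee of Theorem~\ref{th:core} can be written as
\[
V_{\tilde f}(z,u^*)+V_h(z,u^*)\le\delta .
\]
By \eqref{eq:coco}, $\|\nabla\tilde f(z)+s^*\|_q\le\sqrt{2\tilde\tau\delta}$. Also,
\[
-\la s^*,z\ra\le h(z)+\omega(s^*)-\la s^*,z\ra=V_h(z,u^*)\le\delta .
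\]
Since $\nabla f(x)=(\Delta/R)\nabla\tilde f(z)$ and $\|z\|\le4$, we get
\[
\|\nabla f(x)\|_q\le\frac{\e}{2\beta}\big(\beta+\sqrt{2\tilde\tau\delta}\big),\qquad\la\nabla f(x),x-x_0\ra\le\Delta\big(4\sqrt{2\tilde\tau\delta}+\delta\big).
\]
The choice $\delta=\min\{1,\e_f/\Delta\}^2/(128(1+\tilde\tau))$ proves both claims.
\end{proof}

\begin{remark}\label{rem:primal}
Take $f=\vp$, $x_0=0$ and $\Delta\ge1$. By Proposition~\ref{pr:class} and \eqref{eq:recover}, the method uses $\tilde O(1+(D\Delta/\e)^{2/3})$ first-order calls. It returns a single Gibbs distribution that violates the constraints of \eqref{eq:primal} by at most $\e$ and has objective at most ${\rm OPT}+\e_f$. The dual problem need not have a solution.
\end{remark}

\begin{remark}
Let $q=2$. Taking $R=\sqrt{\Delta/\mu}$ in \eqref{eq:scale}, we minimize $f+\frac\mu2\|\cdot-x_0\|_2^2$ in
\[
\tilde O\Big(1+\big((\tau+M^2\Delta)/\mu\big)^{1/3}\Big)
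\]
calls, with polylogarithmic dependence on the accuracy. For \eqref{eq:logistic} with $x_0=0$ we may take $\Delta=\ln2$. The bound is then $\tilde O(\mu^{-1/3})$ for $\mu\le1$, compared with $\tilde O(\mu^{-1/2})$ for the fast gradient method.
\end{remark}

\subsection{Complexity with respect to the initial variable residual}

\begin{theorem}\label{th:R}
Let $f\in\cE_2(\tau,M)$ have a minimizer $x^*$ with $\|x_0-x^*\|_2\le R$. With probability at least $1-\rho$, a point with $f(x)-f(x^*)\le\e_f$ and a point with $\|\nabla f(x)\|_2\le\e$ can be found using, respectively,
\[
\tilde O\bigg(1+\Big(\frac{\tau R^2}{\e_f}\Big)^{1/3}+(MR)^{2/3}\bigg)\qquad\text{and}\qquad\tilde O\bigg(1+\Big(\frac{\tau R}{\e}\Big)^{1/3}+(MR)^{2/3}\bigg)
\]
first-order oracle calls.
\end{theorem}

\begin{proof}
We use restarts. If $\e_f\ge\tau R^2$, then $x_0$ solves the first problem. Otherwise put $n=\lceil\log_2(\tau R^2/\e_f)\rceil$ and $\Delta_j=2^{-j}\tau R^2$. For $j\le n$ we construct points with
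\[
f(x_j)-f(x^*)\le\Delta_j,\qquad\|x_j-x^*\|_2\le(1+j/n)R .
\]
These bounds hold for $j=0$. Given $x_j$, apply Algorithm~\ref{alg:main} to $\tilde f(u)=f(x_j+4Ru)/\Delta_j$ with $\delta=1/(32n^2)$ and failure probability $\rho/(2n)$. Put $x_{j+1}=x_j+4Rz$.

The point $\bar u=(x^*-x_j)/(4R)$ minimizes $\tilde f$, and $\|\bar u\|_2\le1/2$. Hence $\tilde f(z)\le\tilde f(\bar u)+1/8+\delta$, which gives the first bound for $j+1$. The minimizer $u^*$ of $\tilde f+h$ is the proximal point of $0$, so $\|u^*-\bar u\|_2\le\|\bar u\|_2$. By strong convexity, $\|z-u^*\|_2\le\sqrt{2\delta}=1/(4n)$. This gives the second bound.

At stage $j$ we have $\kappa=8+16\tau R^2/\Delta_j+16M^2R^2$. Summing the costs proves the first claim. For the second, take $\e_f=\e R$ and then apply Theorem~\ref{th:Delta} with $\Delta=\e R$.
\end{proof}

For logistic regression \eqref{eq:logistic} and $\e_f\le1$, the first bound is $\tilde O(1+(R^2/\e_f)^{1/3})$. This is the rate $\tilde O(R^2/k^3)$, with no dependence on $n$ or $d$.

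\section{A lower bound for tensor methods of every order}\label{sec:lower}

The hard instance is a softmax version of Nemirovski's chain of shifted linear functions \cite{Nem}. The usual analysis of such chains restricts the norm of the queries, so that the pieces are discovered in order. We allow arbitrary queries. The pieces are identically distributed and their shifts form an arithmetic progression, so at any query only a few of them are close to any given level.

\begin{theorem}\label{th:lower}
For every $p\ge1$ there is a constant $c_p\ge1$ with the following property. Let $q\in\{2,\infty\}$, $\e,\zeta\in(0,1)$, and $1\le\Delta\le\e^{-2}$. Put
\[
L=18+\ln\frac{c_p}{\e^2\zeta},\qquad k=\bigg\lfloor\Big(\frac{\Delta}{12L\e}\Big)^{2/3}\bigg\rfloor,\qquad d=20k^2+1,
\]
and assume $k\ge1$. There is a random function $\vp$ of the form \eqref{eq:dual}, with support of $\ell_q$-diameter at most $2$ and $\vp(0)-\inf\vp\le\Delta$, and a $\zeta$-accurate oracle of order $p$ for it, such that every randomized method making at most
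\[
\frac{k}{18(4+\ln k)}-1
\]
calls returns a point with $\|\nabla\vp(x)\|_q>\e$ with probability at least $2/3$. On the same event, every mixture of the Gibbs distributions at the queried and returned points violates the constraints of \eqref{eq:primal} by more than $\e$.
\end{theorem}

\begin{proof}
\emph{The instance.} Let $n=20k^2$, and let $\sigma=n^{-1/2}$ if $q=2$ and $\sigma=1$ if $q=\infty$. For $i=1,\dots,k$, draw $v_i\in\{\pm1\}^n$ and $\chi_i\in[-1,1]$ uniformly and independently. The measure $\nu$ on $\R^{1+n}$ has the atoms
\[
0\ \text{ of weight }1,\qquad a_i=(1,\sigma v_i)\ \text{ of weight }\ee^{\chi_i-iL},\qquad\bar a=(1,0)\ \text{ of weight }\ee^{-kL}.
\]
The diameter of the support is at most $2$. Put $w=6\e\sqrt k$ and $b=w\bar a$. Since $\Delta\le\e^{-2}$ and $L\ge18$, we have $k\le\e^{-2}/36$, so $w\le1$. Writing $x=(x^0,x')$, we get
\[
\vp(x)\ge\max\{0,x^0-kL\}-wx^0\ge-wkL\ge-\Delta/2 .
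\]
Since $\vp(0)\le1/2$, the initial residual is at most $\Delta$.

\emph{What a solution requires.} The Gram matrix of the vectors $v_i/\sqrt n$ has expected squared Frobenius distance at most $k^2/n=1/20$ from the identity. By Markov's inequality, with probability at least $0.9$ its eigenvalues are at least $1/4$.

On this event, let $\pi$ be a distribution on the atoms such that
\begin{equation}\label{eq:bad}
\pi(\bar a)\le\Sigma:=\sum_{i=1}^k\pi(a_i).
\end{equation}
Suppose that $\|\int a\,d\pi-b\|_q\le\e$. The first coordinate gives $2\Sigma\ge w-\e\ge5\e\sqrt k$. The other coordinates give
\[
\e\ge n^{-1/2}\Big\|\sum_i\pi(a_i)v_i\Big\|_2\ge\frac{\Sigma}{2\sqrt k}\ge\frac{5\e}4,
\]
a contradiction. Condition \eqref{eq:bad} is preserved under mixtures. It therefore suffices to prove it for $\pi_x$ at every query $x$, where the returned point counts as one more query. Put $m=4+\ln k$. There are then $T\le k/(18m)$ queries.

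\emph{The oracle.} Fix the random bits of the method. For a query $x$, put
\[
Y_i=\chi_i+\sigma\la v_i,x'\ra-iL .
\]
The unnormalized Gibbs weights of $a_i$ and $\bar a$ are $\ee^{x^0+Y_i}$ and $\ee^{x^0-kL}$.

The oracle keeps a set $U$ of hidden indices, initially all of them. For $i\notin U$ the pair $(\chi_i,v_i)$ is disclosed to the method. We maintain the following invariant. Given the history, the hidden pairs are independent, and each has its prior law conditioned on a set $K_i$ of prior probability at least $3/4$.

Suppose that $|U|\ge4m$ when a query arrives. The oracle chooses $\lambda\ge-kL$ such that
\[
\sum_{i\in U}\Pr(Y_i\ge\lambda\mid\text{history})=m .
\]
Such a $\lambda$ exists. The sum is continuous in $\lambda$ and tends to $0$ as $\lambda\to\infty$. At $\lambda=-kL$ each term is at least $1/4$, because the prior law of $Y_i+iL$ is symmetric.

The oracle first discloses all $i\in U$ with $Y_i\ge\lambda$. For the other $i\in U$, it intersects $K_i$ with $\{Y_i<\lambda\}$. It then also discloses every $i$ whose set $K_i$ now has prior probability below $3/4$. This restores the invariant. Finally, it returns the value and derivatives at $x$ of the function \eqref{eq:dual} with the hidden atoms deleted.

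Call the query \emph{good} if, on its arrival, $|U|\ge4m$ and some $i\in U$ has $Y_i\ge\lambda+L$. From the first query that is not good, the oracle gives exact answers instead, and we stop the analysis.

At a good query, \eqref{eq:bad} holds for $\pi_x$ because $\lambda\ge-kL$. The total weight of the hidden atoms is at most $k\ee^{-L}$ times that of the others. Derivatives of the log-partition function along unit directions $u$ are cumulants of the variables $\la a,u\ra\in[-2,2]$, and hence fixed polynomials in their moments. So the error of the answer is at most $c_pk\ee^{-L}\le\zeta$ for a suitable $c_p$. The oracle is thus $\zeta$-accurate.

\emph{All queries are good with probability at least $0.8$.} The expected number of disclosures of the first kind is at most $mT$. With probability at least $0.9$, there are at most $10mT$ of them.

Let $p_{i,j}$ be the conditional probability of $Y_i\ge\lambda$ at query $j$. While $i$ is hidden, the prior probability of $K_i$ equals $\prod_j(1-p_{i,j})\ge1-\sum_jp_{i,j}$. Since $\sum_{i,j}p_{i,j}\le mT$, there are at most $4mT$ disclosures of the second kind. Thus, with probability at least $0.9$, we always have $|U|\ge k-14mT\ge4m$.

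Next, fix a query. Under the prior, the variables $Y_i+iL$ all have the law of one variable $Y$. The intervals $[\lambda+iL,\lambda+(i+1)L)$ are disjoint. Therefore
\[
\sum_{i\in U}\Pr(\lambda\le Y_i<\lambda+L\mid\text{history})\le\frac43\sum_{i=1}^k\Pr\big(\lambda+iL\le Y<\lambda+(i+1)L\big)\le\frac43 .
\]
By conditional independence, the probability that no hidden $Y_i$ reaches $\lambda+L$ is at most $\ee^{-(m-4/3)}\le1/(10k)$. Summing over the queries contributes at most $0.1$.

Together with the event for the Gram matrix, the total failure probability is at most $0.3$. Averaging over the random bits of the method completes the proof.
\end{proof}

\begin{remark}
In Theorem~\ref{th:lower} the dimension is polynomial in $1/\e$. Take $\zeta$ to be a sufficiently large fixed power of $\e$. Then Proposition~\ref{pr:noise} and Remark~\ref{rem:primal} give an upper bound in the same oracle model. For every fixed $p\ge1$, the randomized complexity of making $\nabla\vp$ small in this dimension is therefore $\tilde\Theta((\Delta/\e)^{2/3})$. The statement about mixtures covers both ways of recovering a primal solution that are compared in \cite{DOGUI}: from the last dual point, and by averaging. The proof needs $\zeta>0$, since $\vp$ is analytic and its exact derivatives depend on all the atoms.
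\end{remark}

\section{Conclusions}\label{sec:concl}

We determined, up to logarithmic factors, the oracle complexity of making the gradient of an entropic dual small, in the Euclidean and maximum norms. It is the same for finite-precision oracles of all orders. The regularity of the Hessian is what allows the exponent $2/3$, but derivatives beyond the first need not be computed to attain it. The same method improves on the fast gradient method for sums of log-partition functions, including logistic regression.

Our bounds count oracle calls. Between calls, the method performs linear algebra and solves explicit convex quadratic subproblems. We claim no improvement in running time for explicitly given problems such as optimal transport, and we have not optimized the constants or logarithmic factors. It remains open whether the method can be made deterministic or adaptive to $\tau$ and $M$, and whether the lower bound holds for exact oracles.

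\begin{thebibliography}{99}

\bibitem{Bach} F. Bach, \emph{Self-concordant analysis for logistic regression}, Electron. J. Stat. 4 (2010), pp. 384--414.

\bibitem{Ball} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford, and K. Tian, \emph{Acceleration with a ball optimization oracle}, NeurIPS, 2020. arXiv:2003.08078.

\bibitem{DOGUI} P. Dvurechensky, P. Ostroukhov, A. Gasnikov, C.A. Uribe, and A. Ivanova, \emph{Near-optimal tensor methods for minimizing the gradient norm of convex functions and accelerated primal-dual tensor methods}, arXiv:1912.03381.

\bibitem{Gas} A. Gasnikov et al., \emph{Near optimal methods for minimizing convex functions with Lipschitz $p$-th derivatives}, COLT, 2019.

\bibitem{GHS} U. Ghai, E. Hazan, and Y. Singer, \emph{Exponentiated gradient meets gradient descent}, ALT, 2020.

\bibitem{GN} G.N. Grapiglia and Yu. Nesterov, \emph{Tensor methods for finding approximate stationary points of convex functions}, Optim. Methods Softw. 37 (2022).

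\bibitem{Guler} O. G\"uler, \emph{New proximal point algorithms for convex minimization}, SIAM J. Optim. 2 (1992), pp. 649--664.

\bibitem{JM} R. Jiang and A. Mokhtari, \emph{Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization}, arXiv:2306.02212.

\bibitem{KOS1} I. Karmarkar, L. O'Carroll, and A. Sidford, \emph{Solving zero-sum games with fewer matrix-vector products}, FOCS, 2025.

\bibitem{KOS2} I. Karmarkar, L. O'Carroll, and A. Sidford, \emph{Solving matrix games with near-optimal matvec complexity}, arXiv:2601.02347.

\bibitem{KS} G. Kornowski and O. Shamir, \emph{The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria}, COLT, 2025, and its extended version.

\bibitem{Liu} Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang, \emph{Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization}, arXiv:2312.03218.

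\bibitem{MS} R.D.C. Monteiro and B.F. Svaiter, \emph{An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods}, SIAM J. Optim. 23 (2013), pp. 1092--1125.

\bibitem{Nem} A. Nemirovski, \emph{On parallel complexity of nonsmooth convex optimization}, J. Complexity 10 (1994), pp. 451--463.

\bibitem{NesSmooth} Yu. Nesterov, \emph{Smooth minimization of non-smooth functions}, Math. Program. 103 (2005), pp. 127--152.

\bibitem{NesSmall} Yu. Nesterov, \emph{How to make the gradients small}, Optima 88 (2012), pp. 10--11.

\bibitem{NesImpl} Yu. Nesterov, \emph{Implementable tensor methods in unconstrained convex optimization}, Math. Program. 186 (2021), pp. 157--183.

\bibitem{NB} F. Nielsen and S. Boltz, \emph{The Burbea--Rao and Bhattacharyya centroids}, IEEE Trans. Inform. Theory 57 (2011), pp. 5455--5466.

\bibitem{Shor} N.Z. Shor, \emph{Minimization Methods for Non-Differentiable Functions}, Springer, 1985.

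\bibitem{WF} W. Wu and C. Fang, \emph{Randomized matvec lower bounds for simplex-based matrix games}, arXiv:2610.02095.

\end{thebibliography}

\end{document}
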